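# A Short Proof of the Integer Programming Formulations for the Two 4-Hop-Constrained Paths Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two 4-hop-constrained paths problem asks for a cheapest subgraph of an undirected graph in which two given nodes are joined by two node-disjoint, or two edge-disjoint, paths of at most four edges. Huygens and Mahjoub formulated both versions as integer programs in the design variables. We give a short proof of both formulations, with Menger's theorem as the only outside result. One exchange lemma serves both versions. In the edge version, the violated two-layered inequality is read off from a single distance function.

**Keywords:** survivable network; hop constraint; disjoint paths; integer programming formulation; distance function

## 1. INTRODUCTION

A communication network should keep its terminals connected after a failure, and the route that takes over should not be too long. A standard way to obtain both properties is to require two disjoint routes with few links. Given a graph $G=(N,E)$, distinct nodes $s,t$, edge costs $c$ and an integer $L$, the *Two $L$-Hop-constrained Paths Problem* (THPP) asks for a cheapest edge set containing two disjoint $st$-paths of at most $L$ edges. These paths are node-disjoint in the *node* THPP and edge-disjoint in the *edge* THPP.

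In [7], Huygens and Mahjoub formulate both problems for $L=4$ with one variable per edge. Their main result is the edge formulation, which needs the so-called two-layered inequalities. Its proof, the only one we know of, examines how short paths can meet a shortest path of length 1, 2, 3 or 4. It then builds a violated inequality by one of two constructions.

In this article we prove both formulations at full strength, using no result of [7]. Two things make the argument shorter. First, one application of an exchange lemma shows that, in the critical case of the edge version, all short paths visit the same two nodes in the same order. This replaces the analysis of intersection patterns. Second, the eleven sets of a two-layered partition can be placed on a line, in such a way that the coefficient of an edge is essentially determined by how far apart its ends are. A violated inequality then comes from the level sets of one weighted distance function.

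Dahl [3] introduced the path-cut inequalities, and Huygens et al. [8] used them to formulate the edge THPP for $L=2,3$. Botton et al. [2] give an extended formulation for every $L$ and show that its Benders cuts include the inequalities used for $L\le4$. Lovász et al. [9] prove that, for nonadjacent $s,t$ and $L\le 4$, the maximum number of node-disjoint $st$-paths of length at most $L$ equals the minimum number of other nodes meeting all such paths. The node formulation also follows from their theorem and Lemma 1 below. The edge analogue of their equality fails for $L=4$. For that side of the subject, see Exoo [4], Bley and Neto [1], and Gouveia and Leitner [6].

Several ingredients of our proof are borrowed. Lemma 1 is the breadth-first argument of [7]. The plan of rerouting along a shortest path, and the chain of three triangles reached in Claim 2, also come from [7]. Lemma 3 isolates a step that occurs there in several special cases. The use of Menger's theorem on the digraph of shortest paths (Lemma 2) is classical; see [9].

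Graphs are finite, undirected and loopless, and parallel edges are allowed. We write $[V,W]$ for the set of edges with one end in $V$ and the other in $W$. If $s\in W$ and $t\notin W$, the set of edges with exactly one end in $W$ is an *$st$-cut*. For $F\subseteq E$, we let $G_F=(N,F)$ and denote the incidence vector of $F$ by $x^F$. For a vector $x$, we put $x(F)=\sum_{e\in F}x(e)$. The length $|P|$ of a path $P$ is its number of edges, and $P(y,z)$ is its subpath between $y$ and $z$. The nodes of an $st$-path other than $s,t$ are its *inner* nodes. Two $st$-paths are *node-disjoint* if they are distinct and share no inner node. Once $F$ is fixed, a *short path* is an $st$-path of $G_F$ of length at most 4.

We use Menger's theorem [5, 10] in the following form. Let $D$ be a digraph with a directed $st$-path and no arc from $s$ to $t$. If no arc (resp., no node other than $s,t$) lies on all directed $st$-paths, then $D$ has two arc-disjoint (resp., node-disjoint) directed $st$-paths.

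Section 2 gives three lemmas common to both versions and deduces the node formulation. Section 3 proves the edge formulation, and Section 4 contains some final remarks.

## 2. THE NODE THPP WHEN $L=4$

Let $V_0,\dots,V_5$ be a partition of the nodes of a graph into nonempty sets, with $s\in V_0$ and $t\in V_5$. The union of the sets $[V_i,V_j]$ with $|i-j|\ge2$ is called a *4-path-cut*. Consider the following system, where $z$ ranges over $N\setminus\{s,t\}$:

$$x(C)\ge2\quad\text{for all $st$-cuts $C$ of $G$},\tag{1}$$

$$x(C)\ge1\quad\text{for all $z$ and all $st$-cuts $C$ of $G-z$},\tag{2}$$

$$x(T)\ge2\quad\text{for all 4-path-cuts $T$ of $G$},\tag{3}$$

$$x(T)\ge1\quad\text{for all $z$ and all 4-path-cuts $T$ of $G-z$},\tag{4}$$

$$x(e)\le1\quad\text{for all }e\in E,\tag{5}$$

$$x(e)\ge0\quad\text{for all }e\in E.\tag{6}$$

An $st$-path of length at most 4 meets every $st$-cut and every 4-path-cut. Hence (1) and (3) are valid for both versions. Of two node-disjoint paths, at least one avoids $z$, so (2) and (4) are valid for the node version. The integer solutions of (5) and (6) are the vectors $x^F$, and we now fix $F\subseteq E$.

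**Lemma 1.** *If $x^F$ satisfies (1) and (3), then a short path exists, and each edge is avoided by some short path. If $x^F$ satisfies (2) and (4), then each node $z\ne s,t$ is avoided by some short path.*

**Proof.** Let $H$ be $G_F-e$ or $G_F-z$, and suppose that $H$ contains no short path. If $t$ cannot be reached from $s$ in $H$, the reachable nodes define an $st$-cut with no edge of $H$. Otherwise, let $V_i$, $0\le i\le4$, consist of the nodes at distance $i$ from $s$ in $H$, and let $V_5$ consist of the other nodes of $H$. A shortest $st$-path of $H$ meets all six sets, so they define a 4-path-cut. It contains no edge of $H$.

Thus (1) or (3) is violated if $H=G_F-e$, and (2) or (4) is violated if $H=G_F-z$. Since (1) forces $E\neq\emptyset$, the existence of a short path follows as well. ∎

**Lemma 2.** *Suppose that $s$ and $t$ are at distance 1 or 4 in $G_F$, and that each edge is avoided by some short path. Then there are two edge-disjoint short paths. If each node $z\neq s,t$ is also avoided by some short path, then there are two node-disjoint short paths.*

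**Proof.** If the distance is 1, take an edge between $s$ and $t$ and a short path avoiding it. If the distance is 4, keep only the edges whose ends are at different distances from $s$, and direct them away from $s$. The directed $st$-paths are then exactly the short paths, and Menger's theorem applies. ∎

The remaining distances are handled by the following exchange.

**Lemma 3.** *Let $P$ be a shortest $st$-path of $G_F$, and suppose that every short path contains an inner node of $P$. Let $Q$ and $R$ be short paths, traversed from $s$ to $t$. Let $p$ be the first inner node of $P$ on $Q$, and let $q$ be the last inner node of $P$ on $R$. Then*

$$Q'=Q(s,p)\cup P(p,t)\qquad\text{and}\qquad R'=P(s,q)\cup R(q,t)$$

*are short paths. Moreover, $Q(s,p)$ and $R(q,t)$ have no common node, except $p$ when $p=q$.*

**Proof.** The subpaths $Q(s,p)$ and $R(q,t)$ meet $P$ only at their ends, so $Q'$ and $R'$ are paths. Since $P$ is shortest, $|Q'|\le|Q|$ and $|R'|\le|R|$.

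Suppose that $Q(s,p)$ and $R(q,t)$ share a node $z$ outside $P$. On $Q$, both $p$ and $t$ come after $z$, so $|Q(s,z)|\le2$. Symmetrically, $|R(z,t)|\le2$. Then $Q(s,z)\cup R(z,t)$ contains a short path with no inner node of $P$, a contradiction. ∎

**Theorem 1** ([7, Theorem 1]). *For $L=4$, the integer solutions of (1)–(6) are exactly the incidence vectors of the feasible solutions of the node THPP. Minimizing $cx$ over them is therefore equivalent to that problem.*

**Proof.** Validity was shown above. Suppose that $x^F$ satisfies (1)–(4) and that no two short paths are node-disjoint. By Lemmas 1 and 2, a shortest $st$-path $P$ of $G_F$ has length 2 or 3. Every short path contains an inner node of $P$. By Lemma 1, no inner node lies on all short paths, so $P$ has two inner nodes, say $P=(s,u,v,t)$.

Apply Lemma 3 to a short path $Q$ avoiding $u$ and a short path $R$ avoiding $v$. Then $p=v$ and $q=u$, so $Q'$ and $R'$ are node-disjoint short paths, a contradiction. ∎

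## 3. THE EDGE THPP WHEN $L=4$

Let $V_0,\dots,V_6,W_1,\dots,W_4$ be a partition of $N$ with $s\in V_0$ and $t\in V_6$. The sets $V_i$ must be nonempty, while the sets $W_j$ may be empty. The associated *two-layered 4-path-cut inequality* (inequality (8) of [7]) is

$$ax\ge4,\tag{7}$$

where

$$a(e)=\begin{cases}
\min(|i-j|-1,2)&\text{if } e\in[V_i,V_j],\ i\ne j,\\
2&\text{if } e\in[W_i,W_j],\ |i-j|\ge2,\\
2&\text{if } e\in[V_i,W_j],\ j-i\ge2\text{ or }i-j\ge3,\\
1&\text{if } e\in[V_i,W_j],\ (i,j)\in\{(2,3),(3,1),(3,4),(4,2)\},\\
0&\text{otherwise.}
\end{cases}$$

These coefficients have a simpler description. Give each node a *height* according to the set that contains it:

| Set | $V_0$ | $V_1,W_1$ | $V_2$ | $W_2$ | $V_3$ | $W_3$ | $V_4$ | $V_5,W_4$ | $V_6$ |
|---|---|---|---|---|---|---|---|---|---|
| Height | 0 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 |

The *span* of an edge is the absolute difference between the heights of its ends. Then

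$$a(e)=\begin{cases}
0&\text{if $e$ has span at most 2},\\
1&\text{if $e$ has span 3 or } e\in[V_2,V_4],\\
2&\text{otherwise.}
\end{cases}\tag{8}$$

Indeed, in $[V_i,V_j]$ the span is at most 2 if $|i-j|\le1$, and at least 5 if $|i-j|\ge3$. If $|i-j|=2$, it is 3, except in $[V_2,V_4]$. In $[W_i,W_j]$ the span is $2|i-j|$. Between the two layers, the spans are as follows, in agreement with (8).

| | $V_0$ | $V_1$ | $V_2$ | $V_3$ | $V_4$ | $V_5$ | $V_6$ |
|---|---|---|---|---|---|---|---|
| $W_1$ | 2 | 0 | 1 | **3** | 5 | 6 | 8 |
| $W_2$ | 4 | 2 | 1 | 1 | **3** | 4 | 6 |
| $W_3$ | 6 | 4 | **3** | 1 | 1 | 2 | 4 |
| $W_4$ | 8 | 6 | 5 | **3** | 1 | 0 | 2 |

**Theorem 2** ([7, Theorem 2]). *For $L=4$, every feasible solution of the edge THPP satisfies inequalities (7).*

**Proof.** It suffices to show that $a(Q)\ge2$ for each $st$-path $Q$ of length at most 4. Suppose that $a(Q)\le1$. If $Q$ has no edge in $[V_2,V_4]$, then by (8) its spans sum to at most $2+2+2+3=9$. This is impossible, since $Q$ climbs from height 0 to height 10.

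If $Q$ has an edge in $[V_2,V_4]$, then all its other edges have span at most 2. The ends of that edge have heights 3 and 7, so at least two edges precede it and at least two follow it. Thus $|Q|\ge5$, a contradiction. ∎

We can now prove the main result.

**Theorem 3** ([7, Theorem 3]). *For $L=4$, the integer solutions of (1), (3), (5), (6) and (7) are exactly the incidence vectors of the feasible solutions of the edge THPP. Minimizing $cx$ over them is therefore equivalent to that problem.*

**Proof.** All these inequalities have been shown to be valid. Suppose that $x^F$ satisfies (1) and (3) and that no two short paths are edge-disjoint. We will find an inequality (7) that $x^F$ violates.

By Lemmas 1 and 2, a shortest $st$-path $P$ of $G_F$ has length 2 or 3. Every short path shares an edge with $P$, and hence contains an inner node of $P$. So Lemma 3 applies.

**Claim 1.** *The path $P$ has the form $(s,u,v,t)$, and every short path visits $u$ and, later, $v$.*

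**Proof.** Let $Q$ be any short path avoiding the first edge of $P$, and let $R$ be any short path avoiding the last edge of $P$. Both exist by Lemma 1. In the notation of Lemma 3, the subpaths $Q(s,p)$ and $R(q,t)$ use no edge of $P$ and share no edge. But $Q'$ and $R'$ must share an edge, which therefore lies in both $P(p,t)$ and $P(s,q)$. Hence $p$ strictly precedes $q$ on $P$. This forces $P=(s,u,v,t)$ with $p=u$ and $q=v$.

As $Q$ was arbitrary, $u$ is the first inner node of $P$ on every short path that avoids the first edge of $P$. The same is clearly true of a short path that uses this edge. Symmetrically, $v$ is the last inner node of $P$ on every short path. □

Let $e_1,e_2,e_3$ be the edges of $P$, in order. By Claim 1, the nodes $u$ and $v$ cut every short path into three *legs*. The $i$th leg joins the ends of $e_i$, contains no other node of $P$, and has one or two edges.

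**Claim 2.** *In $G_F$, for $i=1,2,3$, the edge $e_i$ has no parallel edge, and its ends have a common neighbor $w_i$ outside $P$.*

**Proof.** If $F$ contains an edge parallel to $e_i$, let $D_i$ be that edge. Otherwise, let $D_i$ be the $i$th leg of a short path avoiding $e_i$. No $D_i$ uses an edge of $P$.

If two of the $D_i$ shared an edge, they would have the same middle node $z$, which lies outside $P$. Then $(s,z,v,t)$ or $(s,u,z,t)$ would be a short path, contrary to Claim 1. So $D_1,D_2,D_3$ are pairwise edge-disjoint.

If some $D_i$ were a single edge, then, with $\{i,j,k\}=\{1,2,3\}$, the paths $D_i\cup D_j\cup\{e_k\}$ and $\{e_i,e_j\}\cup D_k$ would be short and edge-disjoint. Hence each $D_i$ has two edges, which proves the claim. □

Now give $e_1,e_2,e_3$ the weights $3,4,3$, and give every other edge of $F$ the weight 2. Let $d(z)$ be the weighted distance from $s$ to $z$ in $G_F$, possibly infinite.

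An $st$-path with five or more edges has weight at least 10. So does a short path, because by Claim 2 its $i$th leg either is $e_i$ or has two edges and weight 4. Thus $P$, whose weight is 10, is an $st$-path of minimum weight, and

$$d(u)=3,\qquad d(v)=7,\qquad d(t)=10.$$

No node has $d=1$. We may therefore partition $N$ by the values of $d$, taking $W_1=W_4=\emptyset$:

| $d$ | 0 | 2 | 3 | 4 | 5 | 6 | 7 | 8, 9 | $\ge10$ |
|---|---|---|---|---|---|---|---|---|---|
| Set | $V_0$ | $V_1$ | $V_2$ | $W_2$ | $V_3$ | $W_3$ | $V_4$ | $V_5$ | $V_6$ |

Along an edge of $F\setminus P$, the value of $d$ changes by at most 2 (or is infinite at both ends). In particular, $d(w_1)=2$, $d(w_2)=5$ and $d(w_3)\in\{8,9\}$. So $V_0,\dots,V_6$ contain $s,w_1,u,w_2,v,w_3,t$, respectively, and the partition defines an inequality (7).

The height of a node $z$ is $\min(d(z),10)$, except that 9 is lowered to 8. If an edge of $F\setminus P$ has an end with $d=9$, its other end has height 7, 8 or 10. Hence every edge of $F\setminus P$ has span at most 2, and coefficient 0 by (8). Finally, $e_1\in[V_0,V_2]$, $e_2\in[V_2,V_4]$ and $e_3\in[V_4,V_6]$ each have coefficient 1. Therefore $ax^F=3<4$. ∎

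## 4. CONCLUDING REMARKS

We have proved both formulations of [7] from one exchange lemma, with a distance function supplying each violated inequality. The proof also gives a simple way to cut off an infeasible $0$–$1$ solution of (1) and (3) in the edge case. Take any shortest $st$-path, weight its edges $3,4,3$ and the other edges 2, and compute the distances from $s$.

The construction also corrects a detail in the last step of [7]. There, the sets $V_0,\dots,V_6$ are taken to be the single nodes $s,w_1,u,w_2,v,w_3,t$, and all other nodes are placed in the sets $W_j$. This does not always give a violated inequality. Let $F$ consist of $P=(s,u,v,t)$, the paths $(s,w_1,u)$, $(u,w_2,v)$, $(u,w_2',v)$ and $(v,w_3,t)$, and an $st$-path of length 5 through four new nodes. Each edge is avoided by a short path, so (1) and (3) hold. Each short path uses at least two edges of $P$, so $F$ is infeasible. Whichever $W_j$ receives $w_2'$, one of the two edges at $w_2'$ has a positive coefficient, and $ax^F\ge4$. The distance function avoids this by placing both $w_2$ and $w_2'$ in $V_3$. The statement of the theorem is unaffected.

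Our argument concerns integer solutions and $L=4$ only. For $L=5$, the two subpaths joined in the proof of Lemma 3 may have total length 6, and it is shown in [7] that further inequalities are needed.
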